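# On Structure Identification with Hidden Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** A relation is *expressible* over a constraint language $\Gamma$ if it is a projection of the solution set of a constraint network over $\Gamma$. For every fixed finite bi-valued $\Gamma$, the expressibility of an explicitly given relation can be decided in polynomial time. We show that with three values, every complexity permitted by the known coNEXPTIME upper bound occurs: each problem in coNEXPTIME is polynomial-time Turing equivalent to the expressibility problem of some fixed finite tri-valued language. We also prove, without complexity assumptions, that it is undecidable whether a finite tri-valued language has a polynomial-time expressibility problem, and that one such language requires a number of hidden variables doubly exponential in the arity. The main tool is a version of Gottlob's Symmetry Lemma for exponentially large tilings.

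## 1. Introduction

This paper concerns the recognition of relations that can be represented by constraint networks with hidden variables. We first determine which complexities this problem can have for a fixed constraint language. We then ask how many hidden variables are needed, and whether the tractable languages can be recognized.

### 1.1. Structure identification and hidden variables

In *structure identification*, as proposed by Dechter and Pearl [8], one is given a relation as a table and asks whether it is the solution set of a network from a prescribed class. Gottlob [11] proved their hardness conjectures for $k$-ary networks and located the boundary of tractability. For binary networks, for instance, the problem is tractable on two values and coNP-complete on three. For networks over a fixed finite Boolean language, it is always either tractable or coNP-complete [13, 15].

Networks become more expressive when they may contain *hidden variables*, which do not appear in the table [7]. Consider the relation consisting of all triples $(x_1,x_2,x_3)\in\{0,1,2\}^3$ in which some value is repeated. All its binary projections are full, so no binary network on $x_1,x_2,x_3$ represents it. With one hidden variable $y$, it is represented by the constraints $y\ne x_1$, $y\ne x_2$ and $y\ne x_3$.

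For a finite set $\Gamma$ of relations on a finite domain, this leads to the following problem.

> $\mathrm{Expr}(\Gamma)$: Given a nonempty relation $\rho$ as a table, is $\rho$ a projection of the solution set of a network over $\Gamma$?

The problem is also known as primitive positive definability and as existential inverse satisfiability. It asks whether $\rho$ can be simulated by a gadget over $\Gamma$. In database terms, it asks whether $\rho$ is the answer to a conjunctive query over the fixed database $\Gamma$.

### 1.2. The complexity of expressibility

The Galois connection between relations and operations [3, 10] places $\mathrm{Expr}(\Gamma)$ in coNEXPTIME. On two values the problem is tractable; see Creignou, Kolaitis and Zanuttini [6]. Willard [19] answered a question of theirs by proving coNEXPTIME-completeness, for some fixed domain size, when $\Gamma$ is part of the input.

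This does not tell us which complexities individual languages have. For *solving* networks over a fixed finite language there are only two possibilities, by the dichotomy theorem of Bulatov [4] and Zhuk [21]. We prove that for expressibility the upper bound is the only restriction.

> **Main result** (Theorem 5.1). For every problem $A$ in coNEXPTIME there is a finite language $\Gamma$ on $\{0,1,2\}$ such that $A$ and $\mathrm{Expr}(\Gamma)$ are polynomial-time Turing equivalent.

One reduction is many-one and the other is a positive truth-table reduction. Hence there are tri-valued languages whose expressibility problems are complete for each level of the polynomial hierarchy, for PSPACE, for EXPTIME, and for coNEXPTIME. Others are Turing equivalent to graph isomorphism or to factoring. The construction is effective, which makes the tractability of $\mathrm{Expr}(\Gamma)$ undecidable (Theorem 5.3).

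We also obtain a lower bound on hidden variables. On three values, the standard construction expresses an expressible $n$-ary relation with at most $3^{3^n}$ hidden variables. Singly exponential lower bounds for fixed languages are known, both by counting (see [5]) and by explicit example [22]. Willard [19] showed that gadgets exponentially larger than the input can be necessary when $\Gamma$ varies. We give one fixed tri-valued language that requires $2^{2^{\Omega(n)}}$ hidden variables for infinitely many $n$ (Theorem 5.2).

### 1.3. The role of supersymmetry

A relation is inexpressible exactly when some polymorphism of $\Gamma$ fails to preserve it. We arrange for polymorphisms to encode accepting computations. The difficult direction is the reduction from $\mathrm{Expr}(\Gamma)$ back to $A$. Each column of an input table inspects a polymorphism at one place. A table can therefore ask for an accepting computation with prescribed values at several places, and this may be much harder than asking for any accepting computation.

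Gottlob met a related difficulty in his proof that minimal networks are hard to solve. His Symmetry Lemma [11] makes a formula *supersymmetric*: if it is satisfiable, then every assignment to $k$ variables extends to a solution, where $k$ is a constant (see also [1]). We need a counterpart for exponentially large tilings, with a fixed tile set and an unbounded number of prescribed places. In our version, once a tiling is known to exist, the extendibility of $n$ prescribed tiles can be decided in time $2^{O(n)}$ times a polynomial. We then show that only logarithmically many columns of a table matter at a time.

Several ingredients have precedents. Tilings were encoded in polymorphisms by Willard [19] and, for promise problems, by Larrauri [16]. Our tiles combine additive secret sharing, as used in private circuits [12], with flow constraints in the style of Tseitin [18]. Clones on three elements with degenerate composition go back to Yanov and Muchnik [20]. Results showing that a family of problems exhausts a complexity class appear in [2, 9].

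Section 2 contains definitions. The Symmetry Lemma for tilings is proved in Section 3. Section 4 describes tilings by local conditions on the subsets of a finite set, and Section 5 turns these conditions into a constraint language. Section 6 concludes.

## 2. Preliminaries and basic definitions

**Networks and expressibility.** A *constraint language* $\Gamma$ is a finite set of relations on a finite domain $D$. It is *bi-valued* if $|D|=2$ and *tri-valued* if $|D|=3$. A *network over* $\Gamma$ consists of finitely many variables and constraints. Each constraint applies a relation of $\Gamma$, or equality, to a tuple of variables. A relation is *expressible* if it is the projection of the solution set of such a network onto some of its variables. We write $|\rho|$ for the number of tuples of $\rho$, and $[r]$ for $\{1,\dots,r\}$.

**Polymorphisms.** An operation $g:D^r\to D$ *preserves* $\rho$ if applying it coordinatewise to any $r$ tuples of $\rho$ gives a tuple of $\rho$. A *polymorphism* of $\Gamma$ is an operation that preserves all its relations.

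**Proposition 2.1** ([3, 10]). *A nonempty relation is expressible over $\Gamma$ iff every polymorphism of $\Gamma$ preserves it.*

It suffices to consider polymorphisms of arity $|\rho|$. Guessing the table of one shows that $\mathrm{Expr}(\Gamma)$ is in coNEXPTIME.

**Reductions.** We write $A\le_m A'$ for polynomial-time many-one reducibility. We write $A\le_{pos}A'$ if a polynomial-time algorithm maps each $x$ to a formula that is true iff $x\in A$, and that is built from statements "$y\in A'$" using $\wedge$, $\vee$, *true* and *false*. Both are polynomial-time Turing reductions, and both remain valid when $A$ and $A'$ are complemented.

**Lines and rulers.** Let $\Sigma=\{0,1,\#,\dashv\}$. A *line* is a finite directed path whose vertices may carry *marks* from $\Sigma\cup\{\mathit{first},\mathit{last}\}$. Only the initial vertex may carry *first*, and only the final vertex may carry *last*. A line is *closed* if both of these marks occur, and *open* otherwise.

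A *label word* is a word $w=w_1\cdots w_m$ over $\Sigma$ in which $\dashv$ occurs at the end and nowhere else. Put $M=2^m$. The *ruler* $\ell_w$ is the closed line $0\to1\to\cdots\to M-1$ in which each vertex $u<M-1$ carries the letter $w_j$, where $j-1$ is the number of trailing ones in the binary expansion of $u$. Its letters thus read $w_1w_2w_1w_3w_1w_2w_1\cdots$.

**Boxes and tilings.** A $d$-dimensional *box* is a product of $d$ lines. A $d$-dimensional *tiling system* has a finite set $T$ of tiles. In each direction $i\in[d]$, a tile has an incoming and an outgoing side, and each side has a colour. The system also specifies a set $T_{i,\mu}\subseteq T$ for each direction $i$ and mark $\mu$. A *tiling* assigns tiles to the points of a box subject to two conditions:

- Adjacent tiles *match*: their facing sides have the same colour.
- Tiles *obey the marks*: if the $i$-th coordinate of a point carries $\mu$, then its tile lies in $T_{i,\mu}$.

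Deleting marks only removes conditions. For a two-dimensional system $\mathcal T$, let $B(\mathcal T)$ be the set of label words $w$ such that $\ell_w\times\ell_w$ is tileable. The following variant of the usual simulation of machines by tiles is proved in Appendix A.

**Lemma 2.1.** *For every $L$ in NEXPTIME there is a two-dimensional system $\mathcal T$ with $L\le_m B(\mathcal T)\le_{pos}L$. It can be computed from a nondeterministic machine for $L$ and its exponential time bound.*

## 3. Supersymmetric tilings

### 3.1. The Symmetry Lemma for tilings

Polymorphisms will contain incomplete copies of the intended boxes, so the lemma must cover these as well.

**Definition 3.1.** A *$w$-box* is a five-dimensional box in which each line is either $\ell_w$, or an initial segment of $\ell_w$ from which marks have been deleted so that neither *first* nor *last* remains. A five-dimensional box is *admissible* if it is a $w$-box for some label word $w$, or has no closed line.

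Algorithms receive admissible boxes implicitly, with a size parameter $r$. The vertices of the lines are strings of length at most $r$, and their neighbours and marks can be computed in time $r^{O(1)}$. The algorithm is told which lines are closed. For a $w$-box it is also given $w$, where $|w|\le r$.

**Lemma 3.1** (Symmetry Lemma for tilings). *From a two-dimensional system $\mathcal T$ one can compute a five-dimensional system $\mathcal T^*$ with the following properties.*

*(a) Every box without closed lines is tileable. If $w\in B(\mathcal T)$, then every $w$-box is tileable. If $w\notin B(\mathcal T)$, then $\ell_w^5$ is not tileable.*

*(b) There is an algorithm that receives an admissible box and tiles prescribed at $n$ of its points, and runs in time $2^{O(n)}r^{O(1)}$. Whenever the box is tileable, it correctly decides whether the prescribed tiles extend to a tiling.*

*(c) For every label word $w$ of length $m$ and every pair $\kappa$ of vertices of $\ell_w$, there are assignments $\tau_1,\dots,\tau_m$ of tiles to $\ell_w^5$ that obey the marks and agree at all points $z$ with $(z_3,z_4)\ne\kappa$. In $\tau_j$, adjacent tiles match except possibly across the edge $2^{j-1}-1\to2^{j-1}$ of the fifth line.*

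Part (c) is needed only for the lower bound on hidden variables.

### 3.2. Construction of the tiles

Consider a box $\ell_1\times\cdots\times\ell_5$. We call $\ell_1\times\ell_2$ its *base*. Over each base point $a$ lies a copy of the *cube* $\ell_3\times\ell_4\times\ell_5$.

**Equations.** We first describe the $\mathcal T$-tilings of the base by equations over $\mathbb F_3$. Each base point has a vector $y$ of unknowns $y_t$ and $y_{\sigma,c}$, and a vector $y'$ of unknowns $y'_t$. Here $t$ ranges over tiles, $\sigma$ over the four sides, and $c$ over colours. For facing sides of adjacent points, the corresponding unknowns $y_{\sigma,c}$ are identified. The *permanent* equations are

$$y_t=y'_t,\qquad y_ty'_{t'}=0\ \ (t\ne t'),\qquad \sum_t y_t=1,\qquad y_{\sigma,c}=\sum_{t\text{ has colour }c\text{ on }\sigma}y_t .$$

For each $i\in\{1,2\}$ and each mark $\mu$ there is also the *conditional* equation $\sum_{t\notin T_{i,\mu}}y_t=0$. It is *in force* at $a$ if the $i$-th coordinate of $a$ carries $\mu$. Permanent equations are in force everywhere.

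The permanent equations make exactly one $y_t$ nonzero, with value $1$. The solutions of the equations in force therefore correspond to the tilings of the base. Each equation $e$ has the form $g_e(y,y')=0$, where $g_e$ is affine in $y$ for fixed $y'$ and affine in $y'$ for fixed $y$.

**Tiles.** A tile of $\mathcal T^*$ consists of vectors $u,v$ over $\mathbb F_3$, indexed like $y,y'$, and of *flow values* $\varphi^-_{e,i},\varphi^+_{e,i}\in\mathbb F_3$ for every equation $e$ and $i\in\{3,4,5\}$. It *conserves* $e$ if $\sum_i\varphi^-_{e,i}=\sum_i\varphi^+_{e,i}$. Every tile must conserve all permanent equations.

In directions 1 and 2, the colour of side $\sigma$ is $(u_{\sigma,c})_c$. In a direction $i\ge3$, the incoming colour contains all $\varphi^-_{e,i}$ and the outgoing colour contains all $\varphi^+_{e,i}$. In addition, both colours contain $v$ if $i=3$, contain $u$ if $i=4$, and contain $(u,v)$ if $i=5$.

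The marks impose the following conditions, and no others.

- A mark in direction 1 or 2 requires conservation of its conditional equation.
- The mark *last* in direction $i\ge3$ requires $\varphi^+_{e,i}=0$ for all $e$.
- The mark *first* in direction $i\in\{3,4\}$ requires $\varphi^-_{e,i}=0$ for all $e$.
- The mark *first* in direction 5 requires $\varphi^-_{e,5}=g_e(u,v)$ for all $e$.

**Shares and flows.** The matching conditions on $u$ and $v$ say that $u$ depends only on $(a,z_3)$, that $v$ depends only on $(a,z_4)$, and that identified unknowns receive equal entries. Thus each unprimed unknown has one *share* for every vertex of $\ell_3$, and each primed unknown has one share for every vertex of $\ell_4$.

A point of the cube is a *source* if its fifth coordinate carries *first*. It is a *leak* if one of its coordinates is an initial vertex without *first* or a final vertex without *last*. The box and its cubes are *sealed* if $\ell_3,\ell_4,\ell_5$ are all closed. Otherwise the cube has a leak.

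Fix all shares. Suppose tiles are prescribed on a subset $W$ of the cube over $a$, and that they obey the marks, match one another, and agree with the shares. Call a connected component $C$ of the complement of $W$ *balanced for* $e$ if

$$\sum_{\text{sources in }C}g_e(u,v)\;+\;(\text{net }e\text{-flow from }W\text{ into }C)=0 .$$

**Fact 1.** *If $e$ is in force at $a$, then the missing flow values for $e$ can be chosen legally iff every leak-free component is balanced for $e$. If $e$ is not in force, they can always be chosen.*

Necessity follows by summing the conservation laws over a component. For sufficiency, push the flow along a spanning tree of each component towards its root, taking a leak as the root if there is one. The unrestricted boundary value at a leak absorbs any remainder. If $e$ is not in force, there is no conservation law to satisfy.

In a sealed admissible box, $\ell_3$ and $\ell_4$ have $M$ vertices, and $M=2^m$ is invertible in $\mathbb F_3$. Let $\bar u_a,\bar v_a$ be the averages of the shares at $a$. Since $g_e$ is affine in each argument,

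$$\sum_{z_3,z_4}g_e\bigl(u(a,z_3),v(a,z_4)\bigr)=M^2\,g_e(\bar u_a,\bar v_a).\tag{1}$$

### 3.3. Proof of the lemma

**Part (a).** Apply Fact 1 with $W=\emptyset$. An unsealed box is always tileable. By (1), a sealed admissible box is tileable iff its base is $\mathcal T$-tileable. Finally, a tiling of $\ell_w\times\ell_w$ restricts to a tiling of the base of every $w$-box.

**Part (b).** We first show that a few prescribed points can cut off only a few sources.

**Fact 2.** *Let $W$ consist of $\nu\ge1$ points in a cube of an admissible box. In time polynomial in $\nu$ and $r$, one can list leak-free components of the complement of $W$ that together contain at most $2\nu$ sources. The list omits no leak-free component if the cube is unsealed, and at most one if it is sealed.*

A *vertical* is a subset of the cube obtained by fixing $z_3$ and $z_4$. A *plane* is obtained by fixing one coordinate. Call a subset *clean* if it avoids $W$.

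*Case 1: every closed line of the cube has more than $\nu$ vertices.* Each closed line then has a vertex that defines a clean plane. Planes obtained by fixing different coordinates intersect. So in a sealed cube all clean planes lie in one component.

In an unsealed cube, every clean plane is connected to a leak. If one of the two lines spanning it is open, it contains a leak itself. Otherwise it meets a clean plane in another direction, and that plane contains a copy of the third line, which is open.

Let $W^*$ be the set of the at most $\nu^3$ points each of whose coordinates occurs, in the same position, in a point of $W$. Every point outside $W^*$ lies on a clean plane. It therefore suffices to list the leak-free components contained in $W^*$. These are found by inspecting $W^*$ and its neighbours. Such a component contains no whole vertical, since a vertical either has a leak or has more than $\nu$ points. Hence the vertical through each of its sources meets $W$, and the list contains at most $\nu$ sources.

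*Case 2: the cube has a closed line with $M\le\nu$ vertices.* All lines now have at most $M$ vertices, so we compute all components explicitly. We list the leak-free ones, omitting one with the most sources if the cube is sealed.

There are at most $M^2$ sources, so we may assume $\nu<M^2$. At most $\nu$ sources lie on verticals that meet $W$. If $\ell_5$ is open, all other sources are connected to leaks. Otherwise, fix $z_5$ so that the resulting plane $H$ contains at most $\nu/M<M$ points of $W$.

Suppose that $\ell_4$ is open or that the cube is sealed. At most $(\nu/M)M=\nu$ sources share their coordinate $z_3$ with a point of $W\cap H$. Every other source on a clean vertical is connected to a clean copy of $\ell_4$ in $H$. If $\ell_4$ is open, this copy contains a leak. If the cube is sealed, then $H$ contains a clean copy of $\ell_3$, which connects all these copies of $\ell_4$. The remaining case, where $\ell_3$ is open, is symmetric. This proves Fact 2.

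The algorithm first checks that the prescribed tiles obey the marks and match where they are adjacent. It applies Fact 2 to each cube that contains a prescribed point. Call a share *exposed* if it occurs at a prescribed point or at a source of a listed component. There are at most $3n$ such points, and hence $O(n)$ exposed shares.

The algorithm enumerates all values of the exposed shares that agree with the prescribed tiles. It keeps the choices that balance every listed component for every equation in force there. If the box is unsealed, it accepts iff some choice remains. This is correct by Fact 1.

Suppose the box is sealed, and let $e$ be in force at $a$. The prescribed tiles over $a$ conserve $e$, so the balance expressions of all components add up to the left side of (1). Once the listed components are balanced, the only remaining requirement is therefore $g_e(\bar u_a,\bar v_a)=0$. Thus a remaining choice extends to a tiling iff the other shares can be chosen so that the averages describe a tiling of the base.

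Call an unknown *revealed* if all its $M$ shares are exposed. The unrevealed unknowns can be given arbitrary averages, independently of one another.

- If $M>3n$, no unknown is revealed. Since the box is assumed tileable, so is its base, and every remaining choice extends.
- If $M\le3n$, each revealed unknown restricts the tile at a base point. The base has size at most $M\times M$. Dynamic programming over its rows decides in time $2^{O(M)}r^{O(1)}$ whether these restrictions can be met.

The total time is $2^{O(n)}r^{O(1)}$.

**Part (c).** Set all shares to zero. For every equation $e$, choose a flow in the cube that is conserved everywhere and obeys all boundary conditions, except that the total input $\delta_e$ leaves through the top of the vertical $(z_3,z_4)=\kappa$. The spanning tree argument gives such a flow. Use these flows over every base point. To obtain $\tau_j$, subtract $\delta_e$ from both $\varphi^-_{e,5}$ and $\varphi^+_{e,5}$ at the points of this vertical with $z_5\ge2^{j-1}$. This keeps conservation, repairs the top boundary, and can create a mismatch only at the stated edge. $\Box$

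## 4. Tilings in set structures

Fix $\mathcal T$ and $\mathcal T^*$, and write $B=B(\mathcal T)$. A *set structure* on a finite set $R$ interprets a fixed list of unary predicates on the subsets of $R$. We give a finite set $\Phi$ of universal axioms, whose terms use only $\emptyset,\cup,\cap,\setminus$ and the symmetric difference $\triangle$.

### 4.1. The axioms

The *skeleton predicates* are $\mathrm{Null}$, $\mathrm{Lay}_0,\dots,\mathrm{Lay}_6$, $\mathrm{Pos}_s$ and $\mathrm{Gen}_{s,b}$, where $s\in\{0,1\}$ and $b\in\Sigma$. There is one further predicate for each tile of $\mathcal T^*$. We write $X\approx Y$ for $\mathrm{Null}(X\triangle Y)$.

**(A1)** $\mathrm{Null}(\emptyset)$ holds, and $\mathrm{Null}(X\cup Y)$ holds iff both $\mathrm{Null}(X)$ and $\mathrm{Null}(Y)$ hold. If $X\approx Y$, then $X$ and $Y$ satisfy the same skeleton predicates.

**(A2)** If $\mathrm{Lay}_i(X)$ and $\mathrm{Lay}_j(Y)$, then $X\approx Y$ in case $i=j$, and $X\cap Y\approx\emptyset$ in case $i\ne j$.

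**(A3)** Each predicate $\mathrm{Gen}_{s,b}$ is closed under binary intersection.

The axioms below that mention the *layers* $E_0,\dots,E_6$ are asserted for all sets with $\mathrm{Lay}_i(E_i)$. Put $E=E_1\cup\dots\cup E_5$. The *head* of a set $X$ is $X\cap E_0$, and its *tape* is $X\cap E$. A *position* is a set satisfying $\mathrm{Pos}_0$ or $\mathrm{Pos}_1$. A *step* is a tuple $(X,G,s,b)$ with

$$\mathrm{Pos}_s(X),\qquad \mathrm{Gen}_{s,b}(G),\qquad G\cap E_6\approx\emptyset,\qquad (X\cap E_0)\setminus G\approx\emptyset .$$

Its *origin* is $X$, its *target* is $Y=X\triangle G$, and its *label* is $b$.

**(A4)** Every step satisfies $\mathrm{Pos}_{1-s}(Y)$ and $X\cap G\cap E\approx\emptyset$. It is forbidden that $G\cap E_i\approx\emptyset$ for some $i\in[5]$.

**(A5)** Two steps with equivalent origins, or with equivalent targets, have equivalent sets $G$, and are forbidden to have different labels. No step may have an origin equivalent to the target of a step labelled $\dashv$.

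**(A6)** Positions with equivalent heads are equivalent.

Here equivalence means $\approx$. A *skeleton* is an interpretation of the skeleton predicates that satisfies (A1)–(A6). A set $Z$ *belongs to* a position $X$ if $Z\setminus E\approx X\cap E_0$. The last two axioms concern the tiles.

**(A7)** Every set $Z$ satisfies exactly one tile predicate, denoted $t(Z)$. Equivalent sets have the same tile.

**(A8)** For every step $(X,G,s,b)$ with target $Y$, every $Z$ belonging to $X$, and every $i\in[5]$:

1. $t(Z)=t(Z\triangle(G\cap E_0))$.
2. If $Z\cap Y\cap E_i\approx X\cap E_i$, then $t(Z)$ obeys the mark $b$ in direction $i$, and its outgoing side in direction $i$ matches the incoming side of $t(Z\triangle(Y\cap E_i))$.
3. If $X\cap E\approx\emptyset$ and $Z\cap E_i\approx\emptyset$, then $t(Z)$ obeys *first* in direction $i$.
4. If $b$ is $\dashv$ and $Z\cap E_i\approx Y\cap E_i$, then $t(Z)$ obeys *last* in direction $i$.

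### 4.2. The boxes of a skeleton

By (A1), the null sets are the subsets of one largest null set. We delete its elements, so that $\approx$ becomes equality. If some layer is missing, there are no steps and (A8) is vacuous. Otherwise the layers are unique and disjoint.

By (A4), the tape grows strictly along each step. By (A5), the steps therefore form vertex-disjoint directed paths. A maximal path $X_0\to\dots\to X_m$ with $m\ge1$ is a *track*, and its *word* is its sequence of labels. A track is *complete* if $X_0$ has empty tape and the last label is $\dashv$. Its word is then a label word.

**Lemma 4.1.** *For a given skeleton, (A8) says precisely that the tiles form $\mathcal T^*$-tilings of a collection of pairwise disjoint admissible boxes. An incomplete track contributes boxes without closed lines. A complete track with word $w$ contributes $w$-boxes, one of which is $\ell_w^5$. Given the tracks, one can find in polynomial time the box and point represented by a set, if any, and an implicit description of that box with parameter $|R|$.*

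**Proof.** Fix a track $X_0\to\dots\to X_m$ with word $w$. The sets belonging to $X_j$ have the form $(X_j\cap E_0)\cup U_1\cup\dots\cup U_5$ with $U_i\subseteq E_i$. Condition 1 of (A8) says that their tiles do not depend on $j$. We let all these sets represent the point $(U_1,\dots,U_5)$. By (A6), different tracks concern different sets.

Fix a direction $i$. Put $Y_j=X_j\cap E_i$ and $C_j=Y_j\setminus Y_{j-1}$. By (A4), $Y_0\subsetneq\dots\subsetneq Y_m$. Define a marked graph on the subsets of $E_i$ as follows. If $U\cap Y_j=Y_{j-1}$, then $U$ carries $w_j$ and has an edge to $U\triangle Y_j$. The vertex $\emptyset$ carries *first* if $X_0$ has empty tape. The vertex $Y_m$ carries *last* if $w_m$ is $\dashv$. Conditions 2–4 say exactly that the product of these five graphs is tiled.

An edge $U\to V$ given by step $j$ has $U\cap Y_j=Y_{j-1}$ and $V\cap Y_j=C_j$, so either endpoint determines $j$. No edge enters $\emptyset$ or leaves $Y_m$.

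If $Y_0\ne\emptyset$, every edge leads from a superset of $Y_0$ to a set disjoint from $Y_0$. The components are then paths with at most two vertices.

Suppose $Y_0=\emptyset$. Given $U$, let $k\le m$ be largest such that each of $C_1,\dots,C_k$ is contained in $U$ or disjoint from it. The component of $U$ consists of the sets

$$(U\setminus Y_k)\cup\bigcup_{j\in J}C_j\qquad(J\subseteq[k]).$$

Assign to such a set the number $\sum_{j\in J}2^{j-1}$. Then each edge adds one, and the letters are those of a ruler. The marks *first* and *last* can occur only in the component of $\emptyset$, where $k=m$.

For a complete track, this component is $\ell_w$, and the other components are as in Definition 3.1. For an incomplete track, one of *first* and *last* occurs in none of the five graphs. The algorithmic statement follows from this explicit description. $\Box$

### 4.3. Models with prescribed values

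The next lemma uses supersymmetry to handle arbitrary prescriptions.

**Lemma 4.2.** *Suppose the truth values of all predicates are prescribed on $n$ subsets of $R$. In time $2^{O(n)}(|R|+1)^{O(1)}$ one can either determine that no model of $\Phi$ has these values, or compute a list of label words such that a model with these values exists iff all the words lie in $B$.*

**Proof.** Axioms (A1)–(A6) are Horn conditions. From positive premises, each derives positive facts or a contradiction. We compute the least skeleton that contains the prescribed positive skeleton facts. Whenever a set is found to be null, we delete its elements from $R$ and from all stored sets. Whenever a forbidden situation arises, we reject. Only when neither action applies do we add a missing Gen or Pos fact.

Each stored Gen set is an intersection of prescribed sets, so there are at most $2^n$ of them. Each stored position is reachable by steps from a prescribed position, and deleting elements preserves this property. When a fact is about to be added, each position has at most one successor, and tapes grow strictly along steps. There are then at most $n(|R|+1)$ positions. Since elements are deleted at most $|R|$ times, the computation meets the time bound.

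Every derived fact holds in every model with the prescribed values. We therefore reject if a fact prescribed as false has been derived. We also reject if the prescribed tile predicates contradict (A7) in the least skeleton.

Otherwise, a model with the prescribed values exists iff one exists on the least skeleton. Indeed, skeleton predicates occur in (A7) and (A8) only as positive premises. The tiles of any such model thus satisfy these axioms for the least skeleton too.

Now use Lemma 4.1 to sort the prescribed tiles into boxes, rejecting if one point receives two different tiles. Run the algorithm of Lemma 3.1(b) on each of the at most $n$ boxes concerned. Reject if any run does. Otherwise output the words of all complete tracks.

If one of these words is outside $B$, there is no model by Lemma 3.1(a), and either outcome is correct. If all are in $B$, every box is tileable, so all the runs are correct. $\Box$

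Conversely, logarithmically many facts suffice to force a given track.

**Lemma 4.3.** *From a label word $w$ of length $m$ one can compute in polynomial time a set $R_w$ and a list $\Delta_w$ of $O(\log(m+1))$ positive facts, such that $\Phi$ has a model on $R_w$ satisfying $\Delta_w$ iff $w\in B$.*

**Proof.** Let $\lambda=\lceil\log_2(m+1)\rceil$. The set $R_w$ is the disjoint union of

$$E_0=\{h_0,\dots,h_m\},\qquad E_i=\{c_{i,1},\dots,c_{i,m}\}\ \ (i\in[5]),\qquad E_6=\{e_1,\dots,e_\lambda\}.$$

For $j\in[m]$, let $G_j=\{h_{j-1},h_j,c_{1,j},\dots,c_{5,j}\}$, and call $((j-1)\bmod2,\ w_j)$ its *type*. Different sets $G_j$ of the same type are disjoint.

The list $\Delta_w$ contains the facts $\mathrm{Lay}_i(E_i)$ and $\mathrm{Pos}_0(\{h_0\})$. For every type $(s,b)$, every $k\in[\lambda]$ and every bit $\varepsilon$, it also asserts $\mathrm{Gen}_{s,b}$ of the set

$$(E_6\setminus\{e_k\})\ \cup\ \bigcup\{G_j:\ G_j\text{ has type }(s,b)\text{ and the }k\text{-th bit of }j\text{ is }\varepsilon\}.$$

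An intersection of such sets avoids $E_6$ only if it uses every $k$. For a fixed type, the nonempty intersections that avoid $E_6$ are therefore exactly the sets $G_j$ of that type.

Put $X_j=\{h_j\}\cup\{c_{i,j'}:i\in[5],\ j'\le j\}$. In every model of $\Phi$ and $\Delta_w$, induction using (A3) and (A4) gives steps from $X_{j-1}$ to $X_j$ with labels $w_j$. They form a complete track with word $w$. Lemmas 4.1 and 3.1(a) now give $w\in B$.

For the converse, let $\mathfrak S_w$ consist of the stated layers, the intersection closures of the stated Gen sets, and the facts $\mathrm{Pos}_{j\bmod2}(X_j)$, with only $\emptyset$ null. Its steps are exactly the $m$ steps just described, so it is a skeleton. Its only box is $\ell_w^5$, which is tileable if $w\in B$. $\Box$

## 5. Expressibility over tri-valued languages

### 5.1. Construction of the language

We first merge all predicates into one Boolean function. List them as $P_1,\dots,P_p$, and put $q=2p+1$. Let $\mathfrak M$ be a set structure on $R$, and let $\Theta$ be a set of $q$ further elements, called *tags*. For $X\subseteq R$ and $I\subseteq\Theta$, define $F_{\mathfrak M}(X\cup I)\in\{0,1\}$ to be $1$ iff

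$$\bigl(|I|=1\text{ and }\mathrm{Null}(X)\bigr)\quad\text{or}\quad\bigl(|I|=p+j\text{ and }P_j(X)\text{ for some }j\in[p]\bigr).\tag{2}$$

A *frame* of a function $F:2^S\to\{0,1\}$ is a sequence of $q$ pairwise disjoint sets on which $F$ is $1$. The empty set may be repeated, so a function without a frame has $F(\emptyset)=0$. Let $\mathcal F$ consist of all functions without a frame and all functions $F_{\mathfrak M}$ with $\mathfrak M\models\Phi$, over all finite ground sets $S$ and all choices of tags in $S$.

**Lemma 5.1.** *There is a constant $K_0$, computable from $\Phi$, such that the following hold.*

*(a) If $F\in\mathcal F$ has ground set $S$ and $\pi$ is a partial map from $S$ to a finite set $S'$, then the function $X\mapsto F(\pi^{-1}(X))$ on $2^{S'}$ is in $\mathcal F$.*

*(b) If $F$ agrees on any $K_0$ sets with some member of $\mathcal F$ on the same ground set, then $F\in\mathcal F$.*

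**Proof.** We show that $F\in\mathcal F$ iff every frame $Z_1,\dots,Z_q$, with union $Z$, satisfies three conditions.

1. $F(Y\cup Y')=F(Y)+F(Y')$, as integers, for all disjoint subsets $Y,Y'$ of any one $Z_i$.
2. The predicates on subsets of $S\setminus Z$ defined by $P_j(X)\Leftrightarrow F(X\cup Z_1\cup\dots\cup Z_{p+j})=1$ satisfy $\Phi$.
3. For $X\subseteq S\setminus Z$ and $I\subseteq[q]$, the value $F(X\cup\bigcup_{i\in I}Z_i)$ is given by (2).

Functions without a frame satisfy this vacuously. Suppose $F$ has a frame and satisfies the conditions. By condition 1, each $Z_i$ contains an element $\theta_i$ with $F(\{\theta_i\})=1$. These singletons form a frame. Conditions 2 and 3 for this frame say that $F=F_{\mathfrak M}$ for a model $\mathfrak M$.

Conversely, let $F=F_{\mathfrak M}$ for a model $\mathfrak M$. Every set of value $1$ contains a tag. Each member of a frame thus contains exactly one tag, and by (2) its other elements form a null set. Conditions 1 and 3 follow from (A1) and (A7). The structure in condition 2 is a restriction of $\mathfrak M$, so it satisfies the universal axioms $\Phi$.

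Each instance of the three conditions, including the premise that the $Z_i$ form a frame, mentions a bounded number of values of $F$. This gives (b). Inverse images preserve $\emptyset,\cup,\cap,\setminus$, and hence also disjointness and inclusion. A violation by $X\mapsto F(\pi^{-1}(X))$ would therefore give a violation by $F$. This gives (a). $\Box$

Let $D=\{0,1,2\}$. For a function $F$ with ground set $[r]$, define

$$\widehat F(x_1,\dots,x_r)=2\,F(\{i:x_i=1\}).$$

Let $\mathcal C$ consist of the projections and all $\widehat F$ with $F\in\mathcal F$. This set is closed under composition. To see this, consider $\widehat F(g_1,\dots,g_r)$ with all $g_i\in\mathcal C$. Put $\pi(i)=j$ if $g_i$ is the $j$-th projection. The other $g_i$ never take the value $1$, and we leave $\pi(i)$ undefined for them. The composition is then the operation associated with the function in Lemma 5.1(a).

Put $K=\max(K_0,3)+1$. **The language $\Gamma_{\mathcal T}$ consists of all relations on $D$ of arity at most $K$ that are preserved by $\mathcal C$.** It is computable from $\mathcal T$, because membership in $\mathcal F$ is decidable and only operations of arity at most $3^K$ need to be tested.

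**Lemma 5.2.** *The polymorphisms of $\Gamma_{\mathcal T}$ are exactly the members of $\mathcal C$.*

**Proof.** Members of $\mathcal C$ are polymorphisms by definition. Let $g$ be an $r$-ary polymorphism, and let $x^1,\dots,x^K\in D^r$. The relation

$$\{(f(x^1),\dots,f(x^K)):\ f\in\mathcal C\text{ is }r\text{-ary}\}$$

lies in $\Gamma_{\mathcal T}$ and contains the $r$ tuples given by the projections. Applying $g$ to these tuples shows that $g$ agrees with a member of $\mathcal C$ on any $K$ points. We always include $(1,\dots,1)$ among these points.

If $g(1,\dots,1)\ne1$, then on any $K-1$ points $g$ agrees with some $\widehat F$, where $F\in\mathcal F$. Thus $g$ has values in $\{0,2\}$ and depends only on the positions of the ones. By Lemma 5.1(b), $g\in\mathcal C$.

If $g(1,\dots,1)=1$, then $g$ agrees with a projection on any three points. Write $1_X$ for the characteristic vector of $X\subseteq[r]$. The map $X\mapsto g(1_X)$ has values in $\{0,1\}$ and is additive on disjoint sets, so $g(1_{\{i\}})=1$ for some $i$. A projection that agrees with $g$ at $1_{\{i\}}$ and at $x$ must be the $i$-th. Hence $g(x)=x_i$ for all $x$. $\Box$

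We use this lemma in the following form. Let $(t_i)_{i\in S}$ be a nonempty family of tuples of $\rho$, possibly with repetitions, that includes every tuple of $\rho$ containing a $1$. For each column $c$, put $S_c=\{i\in S:t_i[c]=1\}$. Then

$$\rho\text{ is expressible over }\Gamma_{\mathcal T}\iff (2F(S_c))_c\in\rho\ \text{ for all }F\in\mathcal F\text{ with ground set }S.\tag{3}$$

Indeed, by Lemma 5.1(a), any application of an operation $\widehat F$ to tuples of $\rho$ can be rewritten as an application to this family. One maps each argument containing a $1$ to an index of that tuple, and leaves the map undefined on the other arguments. Now (3) follows from Proposition 2.1.

### 5.2. The main theorem

**Theorem 5.1.** *For every problem $A$ in coNEXPTIME there is a finite language $\Gamma$ on $\{0,1,2\}$ such that*

$$A\ \le_m\ \mathrm{Expr}(\Gamma)\ \le_{pos}\ A .$$

*The language can be computed from a nondeterministic machine for the complement of $A$ and its exponential time bound.*

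**Proof.** Apply Lemma 2.1 to the complement of $A$, and let $\Gamma=\Gamma_{\mathcal T}$. It suffices to reduce $B$ to inexpressibility by a many-one reduction, and inexpressibility to $B$ by a positive reduction.

*From $B$ to inexpressibility.* Given a label word $w$, take $R_w$ and $\Delta_w$ from Lemma 4.3, and let $S=R_w\cup\Theta$. Fix sets $I_j\subseteq\Theta$ of size $p+j$. Form a list $S_1,\dots,S_n$ consisting of the singletons of $\Theta$ and of one set $X\cup I_j$ for each fact $P_j(X)$ in $\Delta_w$. Then $n=O(\log(|w|+1))$.

For $i\in S$, let $t_i\in\{0,1\}^n$ record which of these sets contain $i$. Define

$$\rho_w=\{t_i:i\in S\}\ \cup\ \bigl(\{0,2\}^n\setminus\{(2,\dots,2)\}\bigr).$$

This table can be computed in polynomial time. By (3), it is inexpressible iff some $F\in\mathcal F$ has value $1$ on all of $S_1,\dots,S_n$. The singletons of $\Theta$ form a frame of any such $F$, so $F=F_{\mathfrak M}$ with tag set $\Theta$. The remaining columns say that $\mathfrak M$ satisfies $\Delta_w$. By Lemma 4.3, $\rho_w$ is inexpressible iff $w\in B$.

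*From inexpressibility to $B$.* Let $\rho$ be any nonempty table. Use (3) with $S$ indexing its tuples, and let $\mathcal S$ be the family of distinct sets $S_c$.

Consider first the functions without a frame. Their restrictions to $\mathcal S$ are exactly the indicators of those subfamilies of $\mathcal S\setminus\{\emptyset\}$ that have no $q$ pairwise disjoint members. This property is testable in polynomial time and is inherited by subfamilies. These subfamilies can thus be enumerated with polynomial delay by backtracking.

Different subfamilies give different tuples in (3). After at most $|\rho|+1$ of them, we have either found a tuple outside $\rho$ or finished the enumeration. In the first case $\rho$ is inexpressible. In the second case,

$$\text{each }i\in S\text{ lies in at most }\log_2|\rho|\text{ members of }\mathcal S,\tag{4}$$

because every subfamily of the members containing $i$ has been enumerated.

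It remains to consider the functions $F_{\mathfrak M}$. Try each of the at most $|\rho|^q$ tag sets $\Theta\subseteq S$. The function $F_{\mathfrak M}$ vanishes on sets disjoint from $\Theta$. By (4), at most $q\log_2|\rho|$ members $X$ of $\mathcal S$ meet $\Theta$. The tuple in (3) is determined by the values of the $p$ predicates on the corresponding sets $X\setminus\Theta$.

There are at most $|\rho|^{pq}$ ways to prescribe these values. Keep the prescriptions whose tuple lies outside $\rho$, and apply Lemma 4.2 to each, with ground set $S\setminus\Theta$. Only $O(\log|\rho|)$ sets are prescribed, so each application takes polynomial time. It returns *false* or a conjunction of statements "$w\in B$". The disjunction of all the results is true iff $\rho$ is inexpressible. $\Box$

**Corollary 5.1.** *For each of the classes $\Sigma_k^p$ and $\Pi_k^p$ $(k\ge1)$, PSPACE, EXPTIME and coNEXPTIME, there is a finite tri-valued $\Gamma$ such that $\mathrm{Expr}(\Gamma)$ is many-one complete for that class. If $\mathrm P\ne\mathrm{NP}$, there is also one for which $\mathrm{Expr}(\Gamma)$ is in coNP but is neither in P nor coNP-complete.*

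**Proof.** Each of these classes has complete problems, is contained in coNEXPTIME, and is closed under $\le_{pos}$. If $\mathrm P\ne\mathrm{NP}$, Ladner's theorem [14] gives a problem in $\mathrm{NP}\setminus\mathrm P$ that is not NP-hard under polynomial-time Turing reductions. Apply Theorem 5.1 to its complement. $\Box$

### 5.3. The number of hidden variables

**Theorem 5.2.** *There are a finite tri-valued language $\Gamma$ and a constant $c>0$ with the following property. For infinitely many $n$, some $n$-ary relation is expressible over $\Gamma$, but only with at least $2^{2^{cn}}$ hidden variables.*

**Proof.** Choose $\mathcal T$ with $T_{1,\mathit{first}}=\emptyset$, so that $B=\emptyset$, and let $\Gamma=\Gamma_{\mathcal T}$. Every relation $\rho_w$ is then expressible. Let $m=|w|>2^K$. Since $\rho_w$ has arity $\Theta(\log m)$, it suffices to show that every network $N$ expressing it has at least $4^m$ variables.

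Suppose $N$ has fewer. For each $i\in S=R_w\cup\Theta$, choose a solution of $N$ that extends $t_i$. For each variable $\xi$, let $S_\xi$ be the set of those $i$ whose solution gives $\xi$ the value $1$. For every $F\in\mathcal F$ with ground set $S$, the assignment $\xi\mapsto2F(S_\xi)$ is a solution, because $\widehat F$ is a polymorphism.

There are $4^m$ pairs consisting of a subset of $E_3$ and a subset of $E_4$. Choose a pair $\kappa$ different from every $(S_\xi\cap E_3,\,S_\xi\cap E_4)$. In the skeleton $\mathfrak S_w$ of Lemma 4.3, $\kappa$ is a pair of vertices of $\ell_w$. Let $\mathfrak M_j$ be $\mathfrak S_w$ equipped with the assignment $\tau_j$ of Lemma 3.1(c), and with one fixed tile on all sets that belong to no position. The only axiom instances that can fail in $\mathfrak M_j$ are matching conditions for the $j$-th step.

By the choice of $\kappa$, the value $\alpha(\xi)=2F_{\mathfrak M_j}(S_\xi)$ does not depend on $j$. Moreover, $\alpha$ is $2$ on every visible variable. We show that $\alpha$ is a solution, which contradicts $(2,\dots,2)\notin\rho_w$.

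Take a constraint of $N$. Its variables give at most $K$ sets $S_\xi\setminus\Theta$. Let $\mathfrak S'$ be the least skeleton containing all facts of $\mathfrak S_w$ about these sets. It is contained in $\mathfrak S_w$ and has at most $2^K$ Gen sets. Since $m>2^K$, some $G_j$ is not among them, so $\mathfrak S'$ lacks the $j$-th step. With the tiles of $\mathfrak M_j$, it therefore becomes a model $\mathfrak M'$ of $\Phi$. On the variables of our constraint, $\alpha$ agrees with the solution $\xi\mapsto2F_{\mathfrak M'}(S_\xi)$. Hence $\alpha$ satisfies the constraint. $\Box$

### 5.4. The tractability frontier

**Theorem 5.3.** *It is undecidable, given a finite tri-valued language $\Gamma$, whether $\mathrm{Expr}(\Gamma)$ is in P.*

**Proof.** By the time hierarchy theorem, there is a problem $A_0\in\mathrm{EXPTIME}\setminus\mathrm P$. For a Turing machine $H$, let $A_H$ consist of those $x\in A_0$ such that $H$ does not halt on the empty input within $|x|$ steps. From $H$ we can compute an exponentially time-bounded machine for the complement of $A_H$, and hence a language $\Gamma_H$ as in Theorem 5.1.

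If $H$ halts, then $A_H$ is finite and $\mathrm{Expr}(\Gamma_H)\in\mathrm P$. Otherwise $A_H=A_0$ and $\mathrm{Expr}(\Gamma_H)\notin\mathrm P$. $\Box$

In terms of domain size, on the other hand, the frontier can be stated exactly.

**Theorem 5.4.** *For finite languages $\Gamma$ on at most two values, $\mathrm{Expr}(\Gamma)$ is always in P. For each $d\ge3$, the problems $\mathrm{Expr}(\Gamma)$ of finite languages on $d$ values are, up to polynomial-time Turing equivalence, exactly the problems in coNEXPTIME.*

**Proof.** The first statement is known [6]. Every composition-closed set of Boolean operations is finitely generated [17], so Proposition 2.1 requires testing only finitely many fixed operations.

For $d=3$, the second statement is Theorem 5.1 together with the coNEXPTIME upper bound. For $d>3$, regard $\Gamma_{\mathcal T}$ as a language on a $d$-element set $D'\supset D$. It contains the unary relation $D$. Once equalities are contracted, each variable of a network is either confined to $D$ or unconstrained. Thus a nonempty table without repeated columns is expressible on $D'$ iff, up to the order of its columns, it is the product of a power of $D'$ and a relation expressible on $D$, where either factor may be absent. Repeated columns do not affect expressibility. The problems on $D$ and $D'$ are therefore polynomial-time equivalent. $\Box$

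## 6. Summary, discussion, and future research

We have obtained three results on structure identification with hidden variables over fixed finite tri-valued languages.

- Up to polynomial-time Turing equivalence, the expressibility problems of these languages are exactly the problems in coNEXPTIME.
- The languages with a polynomial-time expressibility problem cannot be recognized by an algorithm.
- The doubly exponential number of hidden variables in the standard construction can be necessary, even for a single language.

Every nonempty relation of $\Gamma_{\mathcal T}$ contains the all-zero tuple, because the zero function has no frame. Networks over these languages are therefore trivial to solve. Knowing that a language is easy to solve thus places no restriction on the difficulty of identifying its relations.

Our languages have large arity and do not contain all singleton relations. It would be interesting to know which complexities remain possible when all singletons are present, or when the relations are binary and the domain may be larger. Our proof also does not extend to identification without hidden variables. The axioms of Section 4 rely on the presence of all subsets of $R$, whereas a network without hidden variables has only the columns of its input at its disposal.

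## Appendix A. Proof of Lemma 2.1

Choose $c$ such that a one-tape nondeterministic machine accepts $L\subseteq\{0,1\}^*$ in time $2^{n^c+c}$. The padded language $L'=\{x01^{|x|^c+c}:x\in L\}$ is accepted by such a machine in time $O(2^k)$ on inputs of length $k$.

We use two one-tape machines, both started at the left end of a tape holding the letters of $\ell_w$. Let $y\in\{0,1\}^k$ be the longest binary prefix of $w$. The first letter outside $\{0,1\}$ is in cell $2^k-1$. Both machines reject if this letter is $\dashv$. If it is $\#$, they proceed as follows.

- The first machine recovers $y$, whose $j$-th letter is in cell $2^{j-1}-1$, by repeatedly crossing out every other remaining cell. It then runs the machine for $L'$. Every branch halts within $2^k(k+2)^{O(1)}$ steps.
- The second machine is a deterministic clock. It makes $2^k$ round trips between the left end and the first $\#$, marking one cell on each trip, and accepts. Its running time $\tau(k)=\Theta(4^k)$ is a fixed quadratic polynomial in $2^k$ for $k\ge1$, so it can be computed in time polynomial in $k$.

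Let $\mathcal T$ be the product of the standard tile systems for the space-time diagrams of these machines [23], with accepting configurations repeating. Direction 1 is space and direction 2 is time.

The boundary conditions are imposed by the marks. Each tile has a component for the initial symbol of its column. In direction 1, a letter fixes this component, and *last* makes it blank. The marks *first* and *last* prevent a head from crossing the respective border. In addition, *first* forces a special left colour that occurs on no right side. In direction 2, *first* forces the lower colour to show the initial symbol, with a head in the initial state iff the tile has the special left colour. The mark *last* excludes non-accepting heads from the upper colour.

Thus $w\in B(\mathcal T)$ iff both machines accept within $M=2^{|w|}$ steps on $M$ cells. For all large $k$, the clock outlasts every branch of the first machine. For each of the finitely many other $y$, both machines finish once $M$ is large. Apart from finitely many words $w$, we therefore have

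$$w\in B(\mathcal T)\iff y\text{ is followed by }\#,\quad \tau(k)\le2^{|w|},\quad\text{and}\quad y\in L' .$$

The first two conditions are decidable in polynomial time, and the third requires at most one query to $L$. This gives $B(\mathcal T)\le_{pos}L$.

Conversely, map $x$ to the label word $y\,\#^{k+c'}\!\dashv$, where $y=x01^{|x|^c+c}$, $k=|y|$, and $c'$ is a sufficiently large constant. Both machines then have enough time and space. This gives $L\le_m B(\mathcal T)$. $\Box$
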